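# Honest error bounds in 1-bit matrix completion under an unknown sampling distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d\times d$ matrix of rank $r$ can be estimated from $n$ binary observations with squared error $rd/n$, up to a logarithm. Mai (2024) obtained this rate with a fractional posterior that uses neither the rank nor the sampling distribution. We determine how much of the rate survives when the error bound must be computed from the data and be valid whatever the rank. Suppose that the sampling probabilities are only known to be at least half the uniform value, and that $n\le d^2$. Then the best such bound in squared Frobenius norm is $\min(1,rd^3/n^2)$, up to logarithmic factors. Thus about $rd$ observations suffice to complete the matrix, but about $\sqrt r\,d^{3/2}$ are needed to certify the completion. For squared Hellinger loss and arbitrary sampling, the best bound is $\min(1,\sqrt{rd^3}/n)$. The lower bounds hold for every procedure. The upper bounds are attained by the fractional posterior with a radius computed from repeated entries.

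## 1 Introduction

In 1-bit matrix completion, one observes binary labels at randomly chosen entries of a matrix and estimates the underlying logits. The problem was introduced by Davenport et al. (2014). Non-uniform sampling was treated by Cai and Zhou (2013) and Klopp et al. (2015). The latter obtain the minimax rate $rd/n$ up to a logarithm, assuming a lower bound on the sampling probabilities and an upper bound on their row and column sums.

Mai (2024) analyses fractional posteriors (Bhattacharya et al., 2019; Alquier and Ridgway, 2020) in this model. His Hellinger bounds require nothing of the sampling distribution, and his Frobenius bounds require only a lower bound on the sampling probabilities. The procedure adapts to the rank. The bounds, however, contain that unknown rank, so a user cannot evaluate them. For a Bayesian method, the natural improvement is to replace them by an observable quantity, such as the radius of a credible ball.

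Earlier work suggests that this should be possible. Carpentier et al. (2018) construct honest confidence sets of squared radius $rd\log(d)/n$ when entries are drawn uniformly with replacement, even if the noise variance is unknown. Their statistic uses the entries that are observed twice. They also prove an impossibility result, but only in a model where entries are never repeated. Mai's model does allow repetitions.

We show that the improvement is nevertheless impossible under Mai's sampling assumptions, and we find the size of the loss. Write $\Pi_e$ for the probability of sampling entry $e$. The rates below omit logarithms and are capped at a constant. The Frobenius rows assume $n\le d^2$, and the lower bound in the second row assumes $n\ge d^{4/3}$.

| Squared loss | Information on $\Pi$ | Estimation error | Best honest bound |
|---|---|---|---|
| Frobenius | $\Pi$ known, $\Pi_e\ge 1/(2d^2)$ | $rd/n$ | $rd/n$ |
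| Frobenius | $1/(2d^2)\le\Pi_e\le\Gamma/d^2$ | $rd/n$ | $(rd/n)\min(\Gamma,d^2/n)$ |
| Frobenius | $\Pi_e\ge 1/(2d^2)$ | $rd/n$ | $rd^3/n^2$ |
| Hellinger | none | $rd/n$ | $\sqrt{rd^3}/n$ |

To our knowledge, the last three rows are new. They differ from the known barrier in two-sample testing. Testing whether the matrix is zero is essentially a two-sample problem on $d^2$ points, for which $d^{4/3}$ observations are necessary and sufficient (Valiant, 2011; Chan et al., 2014). Our threshold is $d^{3/2}$ already at rank one. Related questions for binary regression without matrix structure are studied by Mukherjee and Sen (2018), Barber (2020), and Aronow and Lopatto (2026).

The lower bound has two steps. First, part of a weak rank-$r$ signal can be replaced by independent noise in the entries without being noticed. Second, that noise can be moved from a hidden set of frequently sampled entries to all the other entries. This magnifies it greatly while the law of the data barely changes.

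Hiding a difference behind frequent symbols is an idea from distribution testing (Valiant, 2011). Moment matching by duality goes back to Lepski et al. (1999), and is applied to Poisson mixtures by Wu and Yang (2016). The closest precedent for our second step is the tolerant testing bound of Canonne et al. (2022). Their null hypothesis allows arbitrary small perturbations, whereas ours must have exactly low rank. For moment methods applied to singular values, see Thépaut and Verzelen (2021).

Section 2 describes the model. Section 3 states the lower bounds, and Section 4 states the matching upper bounds and a consequence for credible balls. Section 5 contains the proofs.

## 2 Notations and method

### 2.1 Notations

We write $[d]=\{1,\dots,d\}$ and $L=\lceil\log d\rceil$, where $d\ge2$. Entries are indexed by $e=(i,j)\in[d]^2$, and scalar functions act on matrices entrywise. We put
$$\|M\|_\infty=\max_e|M_e|,\qquad \|M\|_F^2=\sum_eM_e^2,\qquad \|M\|_\Pi^2=\sum_e\Pi_eM_e^2 .$$
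The matrix obtained by truncating each entry of $M$ to $[-1,1]$ is $[M]$. The Kullback–Leibler and Rényi divergences are $\mathcal K$ and $D_\alpha$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 2.2 1-bit matrix completion

We observe i.i.d. pairs $(\omega_s,Y_s)$, $s\in[n]$, with $Y_s\in\{-1,1\}$ and
$$\omega_s\sim\Pi,\qquad \mathbb P(Y_s=1\mid\omega_s)=f(M^*_{\omega_s}),\qquad f(x)=\frac{e^x}{1+e^x}.$$
The law of one pair is $P_{M^*}$. Both $M^*$ and $\Pi$ are unknown.

Let $\mathcal P$ be the set of all distributions on $[d]^2$. For $1\le r\le d$ and $1\le\Gamma\le\infty$, define
$$\mathcal M_r=\{M:\operatorname{rank}M\le r,\ \|M\|_\infty\le1\},\qquad 
\mathcal P_\Gamma=\Big\{\Pi\in\mathcal P:\frac1{2d^2}\le\Pi_e\le\frac\Gamma{d^2}\ \text{for all }e\Big\}.$$
The class $\mathcal M_r\times\mathcal P_\infty$ corresponds to Assumptions 3.2 and 3.3 of Mai (2024), with $C_1=1/(2d^2)$ and $\kappa=1$. We set
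$$\Gamma_n=\min(\Gamma,d^2/n).$$

The two losses are $\ell_F(M,M^*)=\|M-M^*\|_F^2/d^2$ and $\ell_H(M,M^*)=H^2(P_M,P_{M^*})$. We use the elementary facts
$$f'\le\tfrac14\ \text{ on }\mathbb R,\qquad f'\ge\tfrac16\ \text{ on }[-1,1],\tag{1}$$
$$\|f(M)-f(M^*)\|_\Pi^2\le\ell_H(M,M^*)\le6\|f(M)-f(M^*)\|_\Pi^2\qquad\text{if }\|M^*\|_\infty\le1.\tag{2}$$

**Definition 1.** A *certificate* is a pair $(\tilde M,\hat\rho)$ computed from the data, possibly with randomization. Here $\tilde M$ is an estimator and $\hat\rho\ge0$ is a reported bound on its loss. The certificate is *honest at level $1-\beta$* on a class if
$$\mathbb P\big(\ell(\tilde M,M^*)\le\hat\rho\big)\ge1-\beta$$
for every $(M^*,\Pi)$ in the class.

A nonempty confidence set gives a certificate for $\ell_F$: take one of its points and its normalized squared diameter.

## 3 Main results

In this section, $c>0$ is an absolute constant and $\eta_d\to0$ is a sequence depending only on $d$.

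**Theorem 1.** *Let $1\le r\le d$ and $\Gamma_n\ge2L^{21}$. Assume that either $\Gamma=\infty$ or $n\ge d^{4/3}$. Put*
$$\rho=c\min\Big\{1,\ \frac{rd}{n}\,\frac{\Gamma_n}{L^{21}}\Big\}.$$
*Then every certificate satisfies*
$$\inf_{\mathcal M_d\times\mathcal P_\Gamma}\mathbb P\big(\ell_F(\tilde M,M^*)\le\hat\rho\big)\ \le\ \sup_{\mathcal M_r\times\mathcal P_\Gamma}\mathbb P(\hat\rho\ge\rho)+\eta_d .\tag{3}$$

**Remark 1.** An honest certificate must therefore report at least $\rho$, with probability at least $1-\beta-\eta_d$, in the worst case over matrices of rank at most $r$. For example, take $\Gamma=\infty$, $r=1$ and $n=\lfloor d^{1.49}\rfloor$. The estimation error is of order $d^{-0.49}\log d$, but no honest bound tends to zero uniformly over this class.

**Remark 2.** The condition $\Gamma_n\ge2L^{21}$ excludes only a range with no polynomial gap. If it fails and $n\le d^2$, Theorem 4 below is within logarithmic factors of the minimax estimation rate (Klopp et al., 2015, Theorem 3). We have not optimized the exponent 21.

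A polynomial gap can remain when honesty is required only up to a rank $R$ much smaller than $d$.

**Theorem 2.** *Let $1\le r\le R\le d$ and $\Gamma_n\ge2L^{21}$. Assume that either $\Gamma=\infty$ or $n\ge d^2(Rd)^{-1/3}$. Then (3) holds with $\mathcal M_R$ in place of $\mathcal M_d$ and*
$$\rho=c\min\Big\{\frac Rd,\ \sqrt{\frac Rd}\,\frac{rd}{n}\,\frac{\Gamma_n}{L^{21}}\Big\}.$$

**Remark 3.** Take $\Gamma=\infty$, $r=1$, $n\asymp d^{5/3}$ and $R\asymp\sqrt d$. Up to logarithms, the lower bound is $d^{-7/12}$ and the estimation error is $d^{-2/3}$. We do not claim that the dependence on $R$ is sharp.

The next theorem concerns Hellinger loss, for which Mai's results place no restriction on $\Pi$. It holds for every sample size.

**Theorem 3.** *Let $1\le r\le d$ and $n\ge1$. Put*
$$\rho=c\min\Big\{1,\ \frac{\sqrt{rd^3}}{nL^{21}}\Big\}.$$
*Then every certificate satisfies*
$$\inf_{\mathcal M_d\times\mathcal P}\mathbb P\big(\ell_H(\tilde M,M^*)\le\hat\rho\big)\ \le\ \sup_{\mathcal M_r\times\mathcal P}\mathbb P(\hat\rho\ge\rho)+\eta_d .$$

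**Remark 4.** The rate $\sqrt{rd^3}/n$ is the geometric mean of the rank-$r$ rate $rd/n$ and the full-rank rate $d^2/n$. The gap of $\sqrt{d/r}$ persists as $n\to\infty$.

## 4 Matching results with the spectral scaled Student prior

Fix $\alpha,\beta\in(0,1)$. Let $\pi_{m,\alpha}$ be the fractional posterior based on the first $m$ observations. Its density is proportional to the likelihood raised to the power $\alpha$, multiplied by
$$\pi_{st}(M)\propto\det(\tau^2I_d+MM^\top)^{-(d+1)},\qquad\tau=1/m.$$
This is the prior of Dalalyan (2020), tuned as in Mai (2024).

For $n\ge4$, take $m=\lfloor n/2\rfloor$ and
$$\tilde M=\int[M]\,\pi_{m,\alpha}(dM).$$
The truncation allows us to compare Hellinger and Frobenius distances.

The next $m$ observations determine the radius. Let $n_e$ count those located at $e$, let $S=\#\{e:n_e\ge2\}$, and put $W_s=\mathbf 1\{Y_s=1\}-f(\tilde M_{\omega_s})$. With $s,t$ ranging over this second sample, define
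$$T=\sum_{e:\,n_e\ge2}\frac1{n_e-1}\sum_{\substack{s\ne t\\ \omega_s=\omega_t=e}}W_sW_t,\qquad 
\hat\theta=\frac{22}{\beta}\big(T_++\sqrt S+1\big).$$
The statistic $T$ is a variant of the one in Carpentier et al. (2018, Section 4.2). Finally, set
$$\hat\rho_F=\min\Big\{4,\frac{432\,d^2\hat\theta}{m^2}\Big\},\qquad 
\hat\rho_H=\min\Big\{2,\frac{18\,(\hat\theta+d\sqrt{\hat\theta})}{m}\Big\}.$$
Computing these quantities requires no knowledge of $r$, $\Gamma$ or $\Pi$.

**Theorem 4.** *There is a constant $C$, depending only on $\alpha$ and $\beta$, such that the following hold for $n\ge4$.*

*(a) If $n\le d^2$, then $(\tilde M,\hat\rho_F)$ is honest for $\ell_F$ at level $1-\beta$ on $\mathcal M_d\times\mathcal P_\infty$. For all $r$ and $\Gamma$,*
$$\sup_{\mathcal M_r\times\mathcal P_\Gamma}\mathbb E\hat\rho_F\le C\min\Big\{1,\frac{rd\log(nd)}n\,\Gamma_n\Big\}.$$

*(b) The certificate $(\tilde M,\hat\rho_H)$ is honest for $\ell_H$ at level $1-\beta$ on $\mathcal M_d\times\mathcal P$. For all $r$,*
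$$\sup_{\mathcal M_r\times\mathcal P}\mathbb E\hat\rho_H\le C\min\Big\{1,\frac{\sqrt{rd^3}\log(nd)}n\Big\}.$$

**Remark 5.** The loss in Theorem 1 comes from not knowing $\Pi$. If $\Pi\in\mathcal P_\infty$ is known, keep an observation at $e$ with probability $1/(2d^2\Pi_e)$. This leaves a uniform sample of about $n/2$ observations, to which Theorem 4 applies with $\Gamma=1$.

The spread of the posterior cannot replace these radii, even after polynomial inflation. Let $\bar M=\int[M]\,\pi_{n,\alpha}(dM)$, and let $\hat q$ be the posterior $0.95$-quantile of $\ell_F([M],\bar M)$.

**Corollary 5.** *Let $n=\lfloor d^a\rfloor$ with $1<a<2$, and let $b<\min(a-1,2-a)$. Then, as $d\to\infty$,*
$$\inf_{\mathcal M_d\times\mathcal P_\infty}\mathbb P\big(\ell_F(\bar M,M^*)\le d^{\,b}\hat q\big)\to0 .$$

## 5 Proofs

In Sections 5.1 and 5.3, $d$ exceeds a sufficiently large absolute constant. Smaller values are covered by taking $\eta_d=1$. Every $o(1)$ refers to $d\to\infty$ and is uniform in the other parameters. Two laws are called *close* if their total variation distance is $o(1)$.

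### 5.1 Proofs for Section 3

Fix $1\le r,R\le d$, and write $\mathcal E=[R]\times[d]$ and $N=Rd$. Given arrays $(\lambda,M)$ on $\mathcal E$, the *Poisson data* consist of the numbers of positive and negative labels at each entry $e$. These are independent Poisson variables with means $\lambda_ef(M_e)$ and $\lambda_e(1-f(M_e))$.

**Proposition 6.** *Suppose that $\delta>0$ and*
$$N^{-1/3}\le p\le\epsilon\le L^{-21},\qquad \delta^2\le\min\Big\{\frac1{100},\frac{r}{p\epsilon\sqrt N L^{21}}\Big\}.\tag{4}$$
*There are two laws $\mu_0,\mu_1$ on pairs $(\lambda,M)\in[p,p/\epsilon]^{\mathcal E}\times[-1,1]^{\mathcal E}$ with $\sum_e\lambda_e\le2pN$, such that:*

1. *Under $\mu_0$, the matrix $M$ has rank at most $r$.*
2. *The marginal laws of the Poisson data under $\mu_0$ and $\mu_1$ are close.*
3. *Under $\mu_1$, uniformly over all possibly randomized estimators $\tilde M$,*
$$\mathbb P\Big(\sum_{e\in\mathcal E}\big(f(\tilde M_e)-f(M_e)\big)^2<\delta^2N/4\Big)=o(1).$$

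***Proof of Proposition 6.*** Put $\gamma^2=\epsilon\delta^2L^{13}$. By (4),
$$\gamma\le L^{-4},\qquad\gamma^2\le\frac r{p\sqrt NL^8}.\tag{5}$$
Let $\nu$ be the law that equals $p$ with probability $1-\epsilon$ and is otherwise uniform on $[p,p/\epsilon]$. Its mean is at most $3p/2$, and its support lies in $[0,1]$. Take $A,B$ from Lemma 8, and let $G$ be an independent matrix of i.i.d. standard normal entries.

Consider four laws of $(\lambda,M)$.

- **(I)** $M=A$, and independently the $\lambda_e$ are i.i.d. with law $\nu$.
- **(II)** $M=B+\gamma G$, with the same independent intensities.
- **(III)** As in (II), conditioned on $\|B\|_\infty\le1/4$ and $\|G\|_\infty\le L$. Given $B$, the pairs $(\lambda_e,f(M_e))$ are then independent, with the laws $\nu_{B_e}$ of Lemma 10.
- **(IV)** As in (III), with each $\nu_{B_e}$ replaced by the law $\nu'_{B_e}$ of that lemma. Since $B$ takes finitely many values, no measurability question arises.

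We show that consecutive laws give close Poisson data.

In (I) and (II), the total counts at the entries are independent of $M$ and have the same law. The set $\Omega$ of observed entries contains each entry independently, with a common probability at most $2p$. No count exceeds $L$, except with probability at most $d^2/L!=o(1)$.

Let $Z$ be another independent standard normal matrix. Given $(\Omega,(M+Z/L)_\Omega)$, draw the counts from their conditional law given $\Omega$, and generate the labels by Lemma 9. This one rule simulates the Poisson data in both (I) and (II), with total variation error at most $d^2/L!+O(NLd^{-4})=o(1)$. Lemma 8 now shows that the two data laws are close.

The conditioning event in (III) has probability $1-o(1)$, so (II) and (III) give close data. Lemma 10, summed over the $N\le d^2$ entries, shows the same for (III) and (IV).

Next consider estimation under (IV). Call an entry *hidden* if it is drawn from the first component of $\nu'_{B_e}$ and receives no observation. Entries are hidden independently, each with probability $(1-\epsilon)e^{-p}=1-o(1)$. At a hidden entry,
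$$f(M_e)=f(B_e+\gamma G_e)+\delta\zeta_e,$$
where $\zeta_e$ is a fair sign.

Condition on the data, the estimator's randomization, $B$, the hidden set, and the variables $G_e$ on that set. The signs at hidden entries remain independent and fair. For each such entry, at least one sign gives $|f(\tilde M_e)-f(M_e)|\ge\delta$. Since $N\ge d$, Hoeffding's inequality shows that this happens at $N/4$ or more entries with probability $1-o(1)$.

Finally, in (I), and in (IV) given $B$, the intensities are independent, are at most one, and have mean at most $3p/2$. For (IV), this uses the equality of first moments in Lemma 10. Chebyshev's inequality gives
$$\mathbb P\Big(\sum_e\lambda_e>2pN\Big)\le\frac6{pN}=o(1).$$
Let $\mu_0$ and $\mu_1$ be (I) and (IV), conditioned on $\|M\|_\infty\le1$ and $\sum_e\lambda_e\le2pN$. This changes all probabilities by $o(1)$. ∎

**Passing to a sample of size $n$.** Extend $M$ by zero to $[d]^2$, and give the added entries deterministic intensities. Put $\Lambda=\sum_{e\in[d]^2}\lambda_e$ and $\Pi=\lambda/\Lambda$, and suppose that $\Lambda\ge2n$ always holds.

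The data at the added entries have a known law, so they can be simulated. Listed in random order, all the observations form an i.i.d. sample from $P_M$ of Poisson length with mean $\Lambda$. That length is below $n$ with probability at most $4/\Lambda\le4/(pN)=o(1)$. Keeping the first $n$ observations therefore transfers conclusions 2 and 3 to the model of Section 2.2.

Write $\mathbb P_0,\mathbb P_1$ for the resulting joint laws of parameters and sample. Suppose that the loss satisfies
$$\ell(\tilde M,M)\ge c_*\sum_{e\in\mathcal E}\big(f(\tilde M_e)-f(M_e)\big)^2$$
for a deterministic $c_*>0$. For every $\rho\le c_*\delta^2N/4$, we obtain
$$\mathbb P_1(\ell\le\hat\rho)\le\mathbb P_1(\ell<\rho)+\mathbb P_1(\hat\rho\ge\rho)\le\mathbb P_0(\hat\rho\ge\rho)+o(1).\tag{6}$$
The left side is an average over matrices in $\mathcal M_R$, and the right side is an average over matrices in $\mathcal M_r$.

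***Proof of Theorems 1 and 2.*** Theorem 1 is the case $R=d$. Take
$$p=\max(2n/d^2,N^{-1/3}),\qquad\epsilon=\max(1/\Gamma,p),$$
and let $\delta$ be the largest value allowed in (4). The first condition in (4) holds because $\Gamma_n\ge2L^{21}$ and $N\ge d$.

Give each added entry intensity $p$. Then $2n\le pd^2\le\Lambda\le2pd^2$, and
$$\frac1{2d^2}\le\Pi_e\le\frac1{\epsilon d^2}\le\frac\Gamma{d^2}.$$
By (1), we may take $c_*=16/d^2$. Hence (6) holds for all $\rho\le4\delta^2R/d$.

If $p=2n/d^2$, then $\epsilon\le2/\Gamma_n$, and so
$$\frac{4\delta^2R}d\ge\min\Big\{\frac R{25d},\sqrt{\frac Rd}\,\frac{rd\,\Gamma_n}{nL^{21}}\Big\}.$$
Otherwise, the assumptions force $\Gamma=\infty$, so $\epsilon=p=N^{-1/3}$. In this case $r/(p\epsilon\sqrt N)\ge d^{1/6}\ge L^{21}$. Thus $\delta=1/10$, and the same inequality holds. Both theorems follow for any $c\le1/25$. ∎

***Proof of Theorem 3.*** Take
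$$R=d-1,\qquad p=\epsilon=\sqrt{r/d}\,L^{-21},\qquad\delta=1/10.$$
These satisfy (4). Spread a total intensity of $2n$ evenly over the last row. Then $2n\le\Lambda\le2n+2pN$, and (2) allows $c_*=p/(2n+2pN)$. Since $N\ge d^2/2$,
$$\frac{c_*\delta^2N}4=\frac{pN}{800(n+pN)}\ge\frac1{3200}\min\Big\{1,\frac{\sqrt{rd^3}}{nL^{21}}\Big\}.$$
The result follows from (6). ∎

### 5.2 Proofs for Section 4

We first record that, for $M^*\in\mathcal M_r$ and every $\Pi$,
$$\mathbb E\int\|[M]-M^*\|_\Pi^2\,\pi_{m,\alpha}(dM)\le C_\alpha\frac{rd\log(md)}m.\tag{7}$$
The argument is that of Mai (2024, Theorem 5), which we repeat to fix the normalization.

Theorem 2.6 of Alquier and Ridgway (2020) states that
$$\mathbb E\int D_\alpha(P_M,P_{M^*})\,\pi_{m,\alpha}(dM)\le\frac{1+\alpha}{1-\alpha}\,\varepsilon$$
whenever some probability measure $\pi'$ satisfies $\int\mathcal K(P_{M^*},P_M)\,\pi'(dM)\le\varepsilon$ and $\mathcal K(\pi',\pi_{st})\le m\varepsilon$. Take $\pi'=\pi_{st}(\cdot-M^*)$. Lemmas 1 and 2 of Dalalyan (2020) give
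$$\int\|M\|_F^2\,\pi_{st}(dM)\le d^2\tau^2,\qquad\mathcal K(\pi',\pi_{st})\le4r(d+1)\log(1+\|M^*\|_F/\tau).$$
By symmetry, each entry has prior second moment at most $\tau^2$. Also $\mathcal K(P_{M^*},P_M)\le\|M-M^*\|_\Pi^2/8$. We may therefore take $\varepsilon=4r(d+1)\log(1+md)/m$.

Now $H^2\le\max\{1,(1-\alpha)/\alpha\}D_\alpha$ (van Erven and Harremoës, 2014). By (1) and (2), $\|[M]-M^*\|_\Pi^2\le36\,\ell_H(M,M^*)$. This proves (7).

***Proof of Theorem 4.*** Condition on the first sample. Put $\Delta=f(M^*)-f(\tilde M)$ and $\lambda_e=m\Pi_e$, and define
$$V=\sum_en_e\mathbf 1\{n_e\ge2\}\Delta_e^2,\qquad\theta=\mathbb EV=\sum_eg_e\Delta_e^2 .$$
Here $g_e=\lambda_e\big(1-(1-\Pi_e)^{m-1}\big)$. Since $m\ge2$,
$$\tfrac13\min(\lambda_e,\lambda_e^2)\le g_e\le\min(\lambda_e,\lambda_e^2).\tag{8}$$

*Coverage.* Write $W_s=\Delta_{\omega_s}+\xi_s$. Given the locations, the $\xi_s$ are independent and centred, with variance at most $1/4$. A repeated entry $e$ contributes to $T$ the amount
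$$n_e\Delta_e^2+2\Delta_e\sum_s\xi_s+\frac1{n_e-1}\sum_{s\ne t}\xi_s\xi_t,$$
where the sums run over the observations at $e$. The last two terms are uncorrelated, with variances at most $n_e\Delta_e^2$ and $1/4$. Hence
$$\mathbb E(T\mid\omega)=V,\qquad\operatorname{Var}(T\mid\omega)\le V+S.\tag{9}$$

The variable $n_e\mathbf 1\{n_e\ge2\}$ has second moment at most $2\mathbb E[n_e(n_e-1)]\le2\lambda_e^2$. It also equals $n_e-\mathbf 1\{n_e=1\}$, so its variance is at most $2\lambda_e+1/2$. Its variance is therefore at most $3\min(\lambda_e,\lambda_e^2)$. Increasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Since $|\Delta_e|\le1$, it follows that $\operatorname{Var}V\le9\theta$.

Two applications of Chebyshev's inequality give, with probability at least $1-\beta$,
$$\theta\le V+\sqrt{18\theta/\beta},\qquad V\le T+\sqrt{2(V+S)/\beta}.$$
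On this event,
$$\theta\le4T+4\sqrt{2S/\beta}+22/\beta\le\hat\theta.$$

In part (a), (8) gives $g_e\ge m^2/(12d^4)$. Hence (1) gives $\ell_F\le432d^2\theta/m^2$.

In part (b), split the entries according to whether $\lambda_e\ge1$. By (2), (8) and Cauchy–Schwarz,
$$\ell_H\le\frac6m\sum_e\lambda_e\Delta_e^2\le\frac6m\big(3\theta+d\sqrt{3\theta}\big).$$
Since $\ell_F\le4$ and $\ell_H\le2$ always hold, both certificates are honest.

*Size.* Now take expectations over both samples. Let $\bar\lambda=\min(1,\max_e\lambda_e)$. By (7), (8) and Jensen's inequality,
$$\mathbb E\theta\le\bar\lambda m\,\mathbb E\|\Delta\|_\Pi^2\le C\bar\lambda rd\log(nd).$$
Moreover $\mathbb ES\le d^2\bar\lambda^2$, and (9) gives $\mathbb ET_+\le\mathbb E\theta+\sqrt{\mathbb E\theta+\mathbb ES}$. Thus
$$\mathbb E\hat\theta\le C\big(\bar\lambda rd\log(nd)+1\big).$$

For (a), use $\bar\lambda\le n\Gamma_n/d^2$. The additional term $d^2/n^2$ is absorbed when $n\ge d$, and the cap $\hat\rho_F\le4$ suffices when $n<d$. For (b), use $\bar\lambda\le1$, Jensen's inequality and $rd\le\sqrt{rd^3}$. ∎

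***Proof of Corollary 5.*** By Markov's inequality and the minimizing property of the mean,
$$\hat q\le20\int\ell_F([M],M^*)\,\pi_{n,\alpha}(dM).$$
On $\mathcal M_1\times\mathcal P_\infty$, (7) therefore gives $\mathbb E[d^b\hat q]\le Cd^{\,b+1-a}\log d$. This is $o(\min\{1,d^{3-2a}L^{-21}\})$. Apply Theorem 1 with $r=1$ and $\Gamma=\infty$, followed by Markov's inequality. ∎

### 5.3 Lemmas

We use Markov's polynomial inequality: if $q$ has degree at most $k$ and $I$ is an interval, then
$$\sup_I|q'|\le\frac{2k^2}{|I|}\sup_I|q|.\tag{10}$$

**Lemma 7.** *For each $k\ge1$, there are $x,x'\in[0,1]^k$ such that*
$$\sum_lx_l-\sum_lx_l'=\frac1{4k^2},\qquad\sum_lx_l^j=\sum_l(x_l')^j\quad(2\le j\le k).$$

***Proof of Lemma 7.*** Let $\chi(z)=\prod_l(z-x_l)$ be the monic Chebyshev polynomial of degree $k$ on $[0,1]$. Put $t=1/(4k^2)$ and $Dq(z)=(q(z)-q(0))/z$. The polynomial part of $\chi(z)e^{t/z}$ is the monic polynomial
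$$\tilde\chi=\sum_{j=0}^k\frac{t^j}{j!}D^j\chi .$$

In the supremum norm on $[0,1]$, (10) gives $\|Dq\|\le2k^2\|q\|$. Hence $\|\tilde\chi-\chi\|\le(e^{1/2}-1)\|\chi\|<\|\chi\|$. The polynomial $\chi$ takes the values $\pm\|\chi\|$ alternately at $k+1$ points. So $\tilde\chi$ has $k$ roots $x_l'$ in $[0,1]$.

As $z\to\infty$, we have $\tilde\chi(z)=\chi(z)e^{t/z}+O(1/z)$. Therefore
$$\sum_{j\ge1}\frac{\sum_lx_l^j-\sum_l(x'_l)^j}{jz^j}=\log\frac{\tilde\chi(z)}{\chi(z)}=\frac tz+O(z^{-k-1}).$$
Comparing coefficients proves the lemma. ∎

**Lemma 8.** *Assume (4) and (5). There are finitely valued random matrices $A,B$ on $\mathcal E$ with the following properties.*

1. *$\operatorname{rank}A\le r$, and $\max(\|A\|_\infty,\|B\|_\infty)\le1/4$ with probability $1-o(1)$.*
2. *Let $\Omega\subset\mathcal E$ contain each entry independently with probability $w\le2p$. Let $G,Z$ have i.i.d. standard normal entries, with $\Omega,G,Z,(A,B)$ independent. Then the laws of*
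$$\big(\Omega,(A+Z/L)_\Omega\big)\qquad\text{and}\qquad\big(\Omega,(B+\gamma G+Z/L)_\Omega\big)$$
*are close.*

***Proof of Lemma 8.*** Set $k=1+\lfloor\log_2r\rfloor$ and $J=\lfloor r/k\rfloor$. Then $k\le\min(r,2L)$ and $r/(2k)\le J\le2^k$. Take $x,x'$ from Lemma 7, and put $\sigma^2=4k^2\gamma^2/J$.

Let $A$ and $B$ be sums of $J$ independent copies of, respectively,
$$A_0=\sigma\sum_{l=1}^k\sqrt{x_l}\,u_lv_l^\top,\qquad B_0=\sigma\sum_{l=1}^k\sqrt{x'_l}\,u_lv_l^\top,$$
where $u_l\in\{\pm1\}^R$ and $v_l\in\{\pm1\}^d$ are independent and uniform. The ranks are at most $Jk\le r$. Each entry is a Rademacher sum whose squared coefficients total at most $Jk\sigma^2\le32L^{-5}$. Hoeffding's inequality and a union bound give the first assertion.

*A bound for one rank-one term.* Let $\varphi$ be the standard normal density, and let $h_j$ be its orthonormal Hermite polynomials. Then $h_1(1)=1$ and $h_2(1)=0$. Cramér's inequality gives $h_j(1)^2\le2$ for all $j$ (Abramowitz and Stegun, 1964, 22.14.17).

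For fixed $\Omega$ and complex $|z|<1$, define
$$Q_z(y)=\mathbb E_{u,v}\prod_{e\in\Omega}\Big[\varphi(y_e)\sum_{j\ge0}z^jh_j\big((uv^\top)_e\big)h_j(y_e)\Big],\qquad y\in\mathbb R^\Omega.$$
Each series converges in $L^2(\varphi)$, so $z\mapsto Q_z$ is holomorphic with values in $L^1(\mathbb R^\Omega)$. For real $z$, Mehler's formula identifies $Q_z$ as the density of $(zuv^\top+\sqrt{1-z^2}\,Z)_\Omega$.

Cauchy–Schwarz and Parseval's identity give $\|Q_z\|_1^2\le\Sigma(|z|)$, where
$$\Sigma(t)=\sum_{(j_e)}t^{2\sum_ej_e}\Big(\mathbb E_{u,v}\prod_{e\in\Omega}h_{j_e}\big((uv^\top)_e\big)\Big)^2$$
is nondecreasing in $t$.

Put $z_0=(8p\sqrt N)^{-1/2}\le1/2$, and let $(u',v')$ be an independent copy of $(u,v)$. Separating even and odd Hermite polynomials gives
$$\Sigma(z_0)=\mathbb E\prod_{(i,j)\in\Omega}(1+b_0+b_1u_iu_i'v_jv_j'),\qquad0\le b_0\le3z_0^8,\quad0\le b_1\le2z_0^2 .$$
Averaging over $\Omega$ replaces each $b_i$ by $wb_i$ and extends the product to $\mathcal E$. All factors are nonnegative, so
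$$\mathbb E_\Omega\Sigma(z_0)\le e^{Nwb_0}\,\mathbb Ee^{wb_1\langle u,u'\rangle\langle v,v'\rangle}\le\frac{e^{Nwb_0}}{\sqrt{1-Nw^2b_1^2}}\le2 .$$
The middle step bounds the moment generating functions of the two Rademacher sums by Gaussian ones. The last step uses $Nw^2b_1^2\le1/4$ and $Nwb_0\le6/(4096p^3N)\le6/4096$.

Consequently, with probability at least $1-2/L^2$ over $\Omega$,
$$\sup_{|z|\le z_0}\|Q_z\|_1\le L.\tag{11}$$

*Cancellation among $k$ terms.* Fix an $\Omega$ satisfying (11), and define the difference of convolutions
$$F(z)=Q_{z\sqrt{x_1}}*\dots*Q_{z\sqrt{x_k}}-Q_{z\sqrt{x_1'}}*\dots*Q_{z\sqrt{x_k'}}.$$
Young's inequality gives $\|F(z)\|_1\le2L^k$ for $|z|\le z_0$.

The matrix $uv^\top$ has a symmetric law, and its entries are uncorrelated with variance one. For each fixed frequency $\xi$ and small real $z$, the Fourier transform of $Q_z$ therefore satisfies
$$\log\widehat{Q_z}(\xi)=-\|\xi\|^2/2+\sum_{j\ge2}c_j(\xi)z^{2j}.$$
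There is no $z^2$ term, because the variance of $zuv^\top$ is subtracted from the Gaussian part.

Lemma 7 now gives $\widehat{F(z)}(\xi)=O(z^{2k+2})$. Since the Fourier transform is injective on $L^1$, the Taylor coefficients of $F$ of order below $2k+2$ vanish. The Schwarz lemma, applied to bounded linear functionals of $F$, yields
$$\tfrac12\|F(a)\|_1\le L^k(a/z_0)^{2k}\qquad(0\le a\le z_0).$$

Choose $a=\sigma L\sqrt k$. By (5),
$$a^2\le\frac{8k^4L^2\gamma^2}r\le\frac{1024\,z_0^2}{L^2}.$$
Add independent Gaussian noise of variance $a^2\sum_lx_l$ to each coordinate of the two laws in $F(a)$, and divide by $L\sqrt k$. By Lemma 7, the resulting laws are those of
$$(A_0+Z/L)_\Omega\qquad\text{and}\qquad(B_0+\gamma J^{-1/2}G+Z/L)_\Omega .$$
Their total variation distance is thus at most $(1024/L)^k$.

Adding an independent matrix cannot increase this distance, so we may replace the $J$ summands of $A$ one at a time. The total distance, including the exceptional sets $\Omega$, is at most $(2048/L)^k+2/L^2=o(1)$. ∎

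**Lemma 9.** *There is a randomized rule, not depending on $x$, that maps $X\sim\mathcal N(x,L^{-2})$ to $L$ labels. Uniformly in $x\in\mathbb R$, their law is within total variation distance $O(Ld^{-4})$ of that of $L$ independent labels with success probability $f(x)$.*

***Proof of Lemma 9.*** A standard logistic variable has the law of $2KZ$, where $Z$ is standard normal and $K$ is independent with the Kolmogorov distribution (Andrews and Mallows, 1974; Stefanski, 1991). This distribution is given by
$$\mathbb P(K\le t)=\frac{\sqrt{2\pi}}t\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8t^2)}.$$
In particular, $\mathbb P(4K^2<1/L)=O(e^{-4L})=O(d^{-4})$.

Take independent copies $K_i,Z_i,Z_i'$ for $i\in[L]$, and let $\bar Z$ be the average of the $Z_i$. The variables $X_i=X+(Z_i-\bar Z)/\sqrt L$ are i.i.d. $\mathcal N(x,1/L)$. Output the signs of
$$X_i+\sqrt{(4K_i^2-1/L)_+}\;Z_i'.$$
These are jointly distributed as the signs of $x+\sqrt{\max(4K_i^2,1/L)}\,Z_i$. They can therefore be coupled to exact logistic labels, with agreement unless some $4K_i^2<1/L$. ∎

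The last lemma moves the noise from frequently sampled entries to the others.

**Lemma 10.** *Assume (4), and let $\gamma^2=\epsilon\delta^2L^{13}$ and $|x|\le1/4$. Let $G$ be standard normal conditioned on $|G|\le L$. Let $\nu_x$ be the law of $(\lambda,y)$, where $\lambda\sim\nu$ and $y=f(x+\gamma G)$ are independent. There is a law $\nu_x'$ on $[p,p/\epsilon]\times[f(-1),f(1)]$ such that:*

1. *It is a mixture whose first component, of weight $1-\epsilon$, is the law of $(p,f(x+\gamma G)+\delta\zeta)$, with $\zeta$ an independent fair sign.*
2. *The moments $\mathbb E\lambda^iy^j$ agree under $\nu_x$ and $\nu_x'$ for $0\le j\le i\le L$.*
3. *The two induced laws of the Poisson data at one entry are within total variation distance $o(d^{-2})$.*

***Proof of Lemma 10.*** Use the coordinates $s=\epsilon\lambda/p$ and $b=(y-f(x))/\gamma$. The monomials in assertion 2 span the space
$$\mathcal V=\operatorname{span}\{s^ib^j:0\le j\le i\le L\}.$$
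Let $\kappa$ be the law under which $s$ is uniform on $[\epsilon,1]$ and, independently, $b=(f(x+\gamma G)-f(x))/\gamma$. This is the component of $\nu_x$ of weight $\epsilon$. The other component has $s=\epsilon$ and the same law of $b$.

Adding $\delta\zeta$ to $y$ in that other component changes the expectation of $\psi\in\mathcal V$ by
$$\Phi(\psi)=\mathbb E\Big[\tfrac12\psi(\epsilon,b+\delta/\gamma)+\tfrac12\psi(\epsilon,b-\delta/\gamma)-\psi(\epsilon,b)\Big].$$
We claim that
$$|\Phi(\psi)|\le\epsilon\int|\psi|\,d\kappa\qquad(\psi\in\mathcal V).\tag{12}$$

Let $\|\psi\|_*$ be the supremum of $|\psi|$ on $[\epsilon,1]\times[-1/5,1/5]$. By (10), a polynomial of degree at most $L$ on an interval $I$ stays above half its maximum modulus on a subinterval of length $|I|/(4L^2)$. Its maximum modulus is therefore at most $8L^2$ times its average modulus.

We have $|x+\gamma G|\le1/2$, and $1/5\le f'\le1/4$ on $[-1/2,1/2]$. Hence $|b|\le L/4$, and the density of $b$ on $[-1/5,1/5]$ is at least $4\varphi(1)>1/2$. Applying the preceding bound in each variable gives
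$$\|\psi\|_*\le320L^4\int|\psi|\,d\kappa.\tag{13}$$

Write $\psi(s,b)=\sum_jq_j(s)b^j$. Applying (10) repeatedly in $b$ gives
$$\sup_{[\epsilon,1]}|q_j|\le(5L^2)^j\|\psi\|_*/j!.$$
Since $2\epsilon L^2\le1/2$, (10) also gives $\sup_{[0,1]}|q_j|\le2\sup_{[\epsilon,1]}|q_j|$. By the definition of $\mathcal V$, the polynomial $q_j$ is divisible by $s^j$. Taylor's formula at zero and (10) then give
$$|q_j(\epsilon)|\le(2\epsilon L^2)^j\sup_{[0,1]}|q_j|\le\frac{2(10\epsilon L^4)^j}{j!}\|\psi\|_* .$$

Now $(\delta/\gamma)^2=1/(\epsilon L^{13})$. Thus $10\epsilon L^4|b|\le1$ whenever $|b|\le L/4+\delta/\gamma$. On this range, summing the series gives
$$|\partial_b^2\psi(\epsilon,b)|\le6(10\epsilon L^4)^2\|\psi\|_*.$$
Together with (13), this yields
$$|\Phi(\psi)|\le\frac{3(10\epsilon L^4)^2}{\epsilon L^{13}}\|\psi\|_*\le\frac{96000\,\epsilon}{L}\int|\psi|\,d\kappa,$$
which proves (12) for large $d$.

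By the Hahn–Banach theorem in $L^1(\kappa)$, there is a measurable function $g$ with $|g|\le1$ such that
$$(1-\epsilon)\Phi(\psi)=\epsilon\int\psi g\,d\kappa\qquad(\psi\in\mathcal V).$$
Since $\Phi(1)=0$, the measure $(1-g)\,d\kappa$ is a probability measure. Take it as the second component of $\nu'_x$, with weight $\epsilon$. The changes in the two components cancel on $\mathcal V$, which proves assertions 1 and 2. The support is as stated because $f(1/2)+1/10<f(1)$.

Under either law, the probability of $i$ positive and $j$ negative labels is
$$\sum_{l\ge0}\frac{(-1)^l}{i!\,j!\,l!}\,\mathbb E\big[\lambda^{i+j+l}y^i(1-y)^j\big].$$
The terms with $i+j+l\le L$ agree under the two laws. Since $\lambda\le1$, the absolute values of the remaining terms, summed over $i,j,l$, total at most $\sum_{t>L}2^t/t!=o(d^{-2})$. This proves assertion 3. ∎
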